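# The Cost of Nesterov's Smoothing for Support Recovery in Regression with Structured Sparsity and Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with $\ell_1$ and Total Variation (TV) penalties is used in neuroimaging to locate a predictive region, which is read off as the set of non-zero weights. Solvers such as CONESTA smooth the TV term and leave the $\ell_1$ term intact in order to retain exact zeros. We show that this can turn a polylogarithmic sample size into a polynomial one.

We consider $n$ subjects, an i.i.d. Gaussian design, and $P$ voxels on a periodic grid of dimension at least two. The true map has $k\le P/2$ non-zero weights of magnitude at least one, and TV at most $V$, where $V\ge\sqrt k$. The response has variance $O(k)$.

With oracle tuning, the support of the non-smoothed estimator is correct up to $o(k)$ voxels once $n\gg(V^2/k)\log^2P$, whatever the shape of the region. This holds for anisotropic TV, and for isotropic TV with a non-negativity constraint. For unconstrained isotropic TV we also need $n\gg k$.

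After Nesterov's smoothing, the same accuracy requires $n\ge(2-o(1))\,k\log(P/k)$ as $k$ and $P/k$ grow. This holds however small the smoothing parameter is, and even if the tuning is selected among $e^k$ candidates. The bound also covers Graph-Net and the elastic net. Finally, when $n\ll k$ and the oracle tuning is used, CONESTA's stopping rule itself forces a dense map, and one thresholding step restores the region.

## I. Introduction

A predictive model of brain images is expected to show where the predictive information lies. This is difficult because a single region may contain many more voxels than the study has subjects. A common remedy combines an $\ell_1$ penalty, which sets the background to zero, with a TV penalty, which pools evidence over neighbouring voxels [4], [5]. The estimator minimizes

$$
f(\beta)=\tfrac12\|X\beta-y\|^2+\tfrac\lambda2\|\beta\|^2+\kappa h(\beta)+\gamma s(\beta), \tag{1}
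$$

where $h$ is the $\ell_1$ penalty, $s$ is the TV and $\|\cdot\|$ is the Euclidean norm.

Chen et al. [3] and Hadj-Selem et al. [1] minimize such functions by applying Nesterov's smoothing [2] to $s$ alone. Since $h$ is kept, the iterates can have exact zeros. This is presented in [1] as an advantage of the CONESTA solver, and the computed supports are used there to assess the stability of brain signatures. Two questions follow. Does the support of the minimizer of (1) locate a region that has more voxels than there are subjects? If so, does the support of the smoothed solution locate it too?

Four lines of earlier work bear on these questions.

(i) For Gaussian designs, Wainwright [7] found the threshold $2k\log(P-k)$ for exact support recovery by the Lasso. Sufficient conditions are also known when a quadratic penalty is added [8], [9].

(ii) Models of clustered supports can remove the logarithm from the sample size [10], [11]. Their guarantees still require at least $k$ samples.

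(iii) TV estimators obey error bounds in norm [12], [13], and the scale $V^2/k$ is already implicit in the bounds of Needell and Ward [12]. A bound in norm does not say which weights vanish. Results on supports [15], [16] assume small noise and a non-degenerate dual certificate.

(iv) It is classical that exact zeros come from non-differentiability [14]. The smoothed objective remains non-differentiable at zero in every coordinate, so this principle alone does not answer the second question.

Our first contribution answers the first question for Gaussian designs and oracle tuning (Theorem 1). For anisotropic TV and for non-negative isotropic TV, almost all of the support is recovered with a sample size governed by the isoperimetric ratio $V^2/k$. In two dimensions this is optimal up to logarithms. For unconstrained isotropic TV we prove recovery only for $n\gg k$.

Our second contribution answers the second question negatively (Theorem 2). For a class of differentiable penalties that includes Nesterov's smoothing, the support cannot be almost correct with fewer than about $2k\log(P/k)$ subjects.

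Our third contribution concerns the vectors that CONESTA accepts (Theorem 3). With the tuning of Theorem 1, a sufficient precision and $n\ll k$, they are dense. Thresholding them recovers the region.

### A. The statistical model and the TV operator

The voxels form the periodic grid $(\mathbb Z/N\mathbb Z)^d$, with $d\ge2$ fixed, $N\ge3$ and $P=N^d$. For a voxel $\phi$, let
$$A_\phi\beta=(\beta_{\phi+e_i}-\beta_\phi)_{i\le d},$$
and let $A$ be the $dP\times P$ matrix obtained by stacking the $A_\phi$. The *isotropic* TV is $s(\beta)=\sum_\phi\|A_\phi\beta\|$. The *anisotropic* TV is $s(\beta)=\|A\beta\|_1$.

In the *signed model*, $h(\beta)=\|\beta\|_1$. In the *non-negative model*, $h$ also imposes $\beta\ge0$, and the true map is non-negative. The experiments of [1] use the signed isotropic variant.

The data are
$$y=X\beta^\circ+e,$$
where $X\in\mathbb R^{n\times P}$ has i.i.d. $\mathcal N(0,1)$ entries and columns $x_j$, and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The fixed map $\beta^\circ$ has support $S$, of size $1\le k\le P/2$. Voxels outside $S$ form the *background*. The error of a map is
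$$\operatorname{err}(\beta)=|\operatorname{supp}(\beta)\,\triangle\,S|/k .$$
The zero map has error $1$. We set $\operatorname{sgn}0=0$ and write $a\gg b$ for $a/b\to\infty$.

## II. Nesterov's smoothing as a smooth surrogate

Write $s(\beta)=\max_{\alpha\in\mathcal K}\alpha^\top A\beta$, where $\mathcal K$ is a product of unit balls or of intervals $[-1,1]$. For $\mu>0$, Nesterov's smoothing is
$$s_\mu(\beta)=\max_{\alpha\in\mathcal K}\big\{\alpha^\top A\beta-\tfrac\mu2\|\alpha\|^2\big\}.$$
Let $\alpha_\mu(\beta)$ be the maximizer and $M=\max_{\mathcal K}\|\alpha\|^2/2$. Then $\nabla s_\mu=A^\top\alpha_\mu$ and $s_\mu\le s\le s_\mu+\mu M$ [2]. We write $f_\mu$ for (1) with $s$ replaced by $s_\mu$.

The lower bound applies to every objective

$$
\tfrac12\|X\beta-y\|^2+\psi(\beta)+\kappa h(\beta),\qquad\kappa>0, \tag{2}
$$

in which $\psi$ is a *smooth surrogate*. By this we mean a convex differentiable function such that

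$$
\langle\nabla\psi(\beta),\beta\rangle\ge0
\quad\text{and}\quad
\langle\nabla\psi(\beta),\operatorname{sgn}\beta\rangle\ge0
\quad\text{for all }\beta. \tag{3}
$$

In the non-negative model we also require $\partial_j\psi(\beta)\le0$ whenever $\beta\ge0$ and $\beta_j=0$.

These conditions hold for $\psi=\frac\lambda2\|\cdot\|^2+\gamma s_\mu$ with $\lambda,\gamma\ge0$. Indeed, each entry of $\alpha_\mu(\beta)$ is a non-negative multiple of the corresponding entry of $A\beta$. Hence
$$\partial_j\psi(\beta)=\lambda\beta_j+\sum_{i\sim j}c_{ij}(\beta)(\beta_j-\beta_i),\qquad c_{ij}=c_{ji}\ge0,$$
where the sum is over the grid neighbours of $j$. The same formula covers Graph-Net [6], the elastic net, and the smoothing $\sum_\phi(\|A_\phi\beta\|^2+\mu^2)^{1/2}$.

## III. Support recovery with and without smoothing

### A. The non-smoothed estimator

We assume

$$
\min_{j\in S}|\beta^\circ_j|\ge1,\qquad
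\|\beta^\circ\|^2+\sigma^2\le Bk,\qquad
\max\{s(\beta^\circ),\sqrt k\}\le V. \tag{4}
$$

The noise may thus carry a fixed fraction of the variance of the response. Throughout, $c$, $C$, $C_0$ and $C_1$ are positive constants that depend only on $d$ and $B$. The values of $c$ and $C$ may change from line to line. The tuning is

$$
0\le\lambda\le n,\qquad \kappa=n/2,\qquad \gamma=C_1\sqrt{nk}\,\log P. \tag{5}
$$

This is an oracle tuning, since it uses $k$ and the scale of the signal. Put
$$\eta=\frac{V\log P}{\sqrt{nk}}.$$

**Theorem 1 (Support recovery without smoothing).** *There are constants $c,C,C_1$ such that, under (4), (5) and $\eta\le c$, the following holds with probability at least $1-C/P$ for every minimizer $\beta^*$ of (1).*

1. *For anisotropic TV in either model, and for isotropic TV in the non-negative model, $\operatorname{err}(\beta^*)\le C\eta$.*
2. *For isotropic TV in the signed model, if also $n\ge Ck$, then $\operatorname{err}(\beta^*)\le C(\eta+k/n)$.*

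The proof is in Appendices A and B. The theorem concerns the exact zeros of $\beta^*$, with no thresholding. We test the optimality condition against the sign vector of the solution, an idea related to level-set arguments for TV denoising [17]. In Claim 1, the TV term then charges for the whole boundary of the estimated support. This charge exceeds the noise that the support can collect.

In two dimensions, no method improves on Claim 1 by more than logarithmic factors.

**Proposition 1 (Optimality in two dimensions).** *Let $d=2$. Let $\ell$ divide $N$, let $k=m\ell^2$ divide $P$, and let $V=4m\ell$, $\sigma^2=k$ and $P>4k$. Suppose that, for every binary $\beta^\circ$ with $k$ ones and $s(\beta^\circ)\le V$, an estimator has error below $1/2$ with probability at least $1/2$. Then*
$$n+2\ge\frac{V^2}{32k}\log_2\frac P{4k}.$$

The proof is in Appendix C.

### B. The smoothed estimator

The basic fact is that a differentiable penalty can shift the interval in which a weight is set to zero, but cannot widen it. Let $\zeta\sim\mathcal N(0,1)$. Put $Q(\tau)=\Pr(|\zeta|\le\tau)$ in the signed model, and $Q(\tau)=\Pr(\zeta\le\tau)$ in the non-negative model. When (2) has several minimizers, any measurable choice is allowed.

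**Lemma 1 (Zeros of a smoothed solution).** *Fix a smooth surrogate $\psi$ and $\kappa,\tau>0$. Let $\hat\beta$ minimize (2), let $r=y-X\hat\beta$, and let $E$ be the event $\kappa\le\tau\|r\|$. For every fixed set $J$ of background voxels,*
$$\Pr(\hat\beta_J=0,\ E)\le Q(\tau)^{|J|}.$$
*Let $F$ be the number of false positives, $P_0=P-k$ and $\pi_\tau=1-Q(\tau)$. Then, for $\delta>0$,*

$$
\Pr\big(F\le \tfrac12P_0\pi_\tau,\ E\big)\le e^{-P_0\pi_\tau/8},\qquad
\Pr\big(F\le P_0(\pi_\tau-\delta),\ E\big)\le e^{-2P_0\delta^2}. \tag{6}
$$

A clean background therefore needs a large ratio $\kappa/\|r\|$. With few subjects, such a ratio also removes the true region.

**Theorem 2 (Sample size after smoothing).** *There is an absolute constant $L_0$ such that the following holds whenever $L=\log(P/k)\ge L_0$. Let $\beta^\circ$ be any map with $k$ non-zero weights, and let $\sigma\ge0$. Fix a list of at most $e^k$ pairs $(\psi,\kappa)$, with $\psi$ a smooth surrogate, and put*
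$$\theta=\sqrt{\frac n{2kL}}+\frac4{\sqrt L}.$$
*With probability at least $1-2e^{-k}$, the minimizer $\hat\beta$ of (2) satisfies, for every pair in the list:*

1. *$\operatorname{err}(\hat\beta)\ge1-2\theta^2$;*
2. *if $\operatorname{err}(\hat\beta)=\delta\le1$, then $\theta\ge\sqrt{1-\delta}-\sqrt\delta$.*

Both results are proved in Appendix D. The list may depend on $\beta^\circ$. The final choice within it may depend on the data in any way, for example through cross-validation.

Let $k$ and $P/k$ tend to infinity. If $n=o(k\log(P/k))$, Claim 1 says that the support is asymptotically no better than that of the zero map. By Claim 2, a vanishing error requires
$$n\ge(2-o(1))\,k\log(P/k).$$
When $\log k=o(\log P)$, this is the sample size at which the plain Lasso already succeeds for small enough noise [7].

Table I compares the two theorems. For a cube of $k$ voxels, $V=2d\,k^{1-1/d}$ is admissible in (4).

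**Table I.** Sample size for a vanishing support error. Here $\beta^\circ$ is the indicator of a cube, $\sigma^2\le k$, and $P^a\le k\le P^{1-a}$ for a fixed $a>0$.

| Estimator | Condition is | $d=2$ | $d=3$ |
|---|---|---|---|
| Anisotropic TV, or non-negative isotropic TV | sufficient | $n\gg\log^2P$ | $n\gg k^{1/3}\log^2P$ |
| Signed isotropic TV | sufficient | $n\gg k$ | $n\gg k$ |
| Any of these, smoothed with any $\mu>0$ | necessary | $n\ge(2-o(1))k\log\frac Pk$ | $n\ge(2-o(1))k\log\frac Pk$ |

### C. Consequences for CONESTA

Consider the signed model with $\lambda>0$. For a vector $\beta$, put $r=y-X\beta$ and $z=X^\top r-\gamma A^\top\alpha_\mu(\beta)$. After collecting terms, the duality gap of [1, Theorem 1] reads

$$
\mathrm{Gap}_\mu(\beta)=\sum_j\Big(\tfrac\lambda2\beta_j^2+\kappa|\beta_j|-z_j\beta_j+\tfrac1{2\lambda}\big[|z_j|-\kappa\big]_+^2\Big). \tag{7}
$$

It is an upper bound on $f_\mu(\beta)-\min f_\mu$. Each summand is non-negative by the Fenchel–Young inequality. CONESTA stops when $\mathrm{Gap}_\mu(\beta)+\mu\gamma M\le\varepsilon$, which implies $f(\beta)\le\min f+\varepsilon$.

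**Theorem 3 (Density of the output, and its repair).** *Assume (4), (5) and $\eta\le c$, with either TV. Put $\varepsilon_0=\eta nk$. Each claim holds with probability at least $1-C/P$.*

1. *In the signed model with $\lambda>0$, fix $\mu$ with $0<\mu\gamma M\le\varepsilon_0$. The minimizer of $f_\mu$ vanishes on at most $CP\sqrt{n/k}$ background voxels.*
2. *In the signed model with $\lambda>0$, consider any $\beta$ and $\mu>0$ with $\mathrm{Gap}_\mu(\beta)+\mu\gamma M\le\varepsilon_0$. All but $CP\sqrt{n/k}+8\eta k$ voxels lie in the support of $\beta$ or next to it.*
3. *In either model, consider any $\beta$ with $f(\beta)\le\min f+\varepsilon_0$. The set $\{j:|\beta_j|>1/8\}$ differs from $S$ in at most $C\eta k$ voxels.*

The proof is in Appendix E. Suppose that $(V^2/k)\log^2P\ll n\ll k$. With anisotropic TV, the support at $\mu=0$ is essentially $S$. With the same tuning and any small fixed $\mu>0$, it is essentially the whole image. Every vector accepted by CONESTA at precision $\varepsilon_0$ has at least $(1-o(1))P/(2d+1)$ non-zero weights. Claim 3 shows that almost all of the spurious weights are small enough to be removed by a fixed threshold.

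## IV. Conclusion

For Gaussian designs, under the assumptions above, we have established the following.

1. The exact zeros of the $\ell_1$ and TV estimator can locate a region with far fewer subjects than the region has voxels.
2. Smoothing TV brings the necessary sample size back to $2k\log(P/k)$, to first order, for every positive smoothing parameter.
3. When $n\ll k$, the support of a smoothed solution should be read after thresholding.

For signed isotropic TV, we proved a gain of only a logarithmic factor for the non-thresholded estimator. Whether Claim 1 of Theorem 1 extends to that variant remains open. We also make no claim about the spatially correlated designs found in real images.

## Appendix: Proofs

### A. Estimation in norm

This step follows the usual pattern of TV error bounds [12], [13]. Put $\omega=\log P$. Since $V\ge\sqrt k$, we have $\omega\le\eta\sqrt n$. In particular $n\ge\log P$.

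**Gaussian vectors.** As in [13], decompose $u$ into its mean and $A^\dagger Au$. Since $\|Au\|_1\le\sqrt d\,s(u)$, for every $g$,
$$|\langle g,u\rangle|\le P^{-1/2}|\langle g,\mathbf 1\rangle|\,\|u\|+\sqrt d\,\|(A^\dagger)^\top g\|_\infty\,s(u).$$

By symmetry, every column of $A^\dagger$ has squared norm $\operatorname{tr}((A^\top A)^\dagger)/(dP)$. The eigenvalues of $A^\top A$ are
$$4\sum_i\sin^2(\pi m_i/N)\ge16\|m\|^2/N^2,\qquad -N/2<m_i\le N/2 .$$
Over this range, $\sum_{m\ne0}\|m\|^{-2}\le CN^{d-2}\log N$. So each column has squared norm at most $C\log P$.

Let $g$ be a centred Gaussian vector with covariance at most $I$. The bound on a maximum of Gaussian variables gives

$$
\sup_{u\ne0}\frac{|\langle g,u\rangle|}{\|u\|+s(u)}\le C\omega, \tag{8}
$$

both in expectation and with probability at least $1-1/P$.

**The design.** We use the matrix deviation inequality [18]. For a bounded set $\mathcal T$ and a standard Gaussian vector $g$, with probability at least $1-2e^{-t^2}$,
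$$\sup_{u\in\mathcal T}\big|\|Xu\|-\sqrt n\|u\|\big|\le C\Big(\mathbb E\sup_{u\in\mathcal T}\langle g,u\rangle+t\sup_{u\in\mathcal T}\|u\|\Big).$$
Take $\mathcal T=\{u:\|u\|+s(u)\le1\}$ and $t=\sqrt{\log P}$. With probability at least $1-2/P$,

$$
\big|\|Xu\|-\sqrt n\|u\|\big|\le C\omega\,(\|u\|+s(u))\quad\text{for all }u. \tag{9}
$$

**A reference map.** Define
$$v^\circ=\operatorname{sgn}\beta^\circ,\qquad
\bar\beta=\frac{n\beta^\circ-\kappa v^\circ}{n+\lambda},\qquad
b=\beta^\circ-\bar\beta .$$
Then $\operatorname{sgn}\bar\beta=v^\circ$ and $nb=\lambda\bar\beta+\kappa v^\circ$. On $S$ we have $|\bar\beta_j|\ge1/4$ and $1/4\le|b_j|\le|\beta^\circ_j|$. Both $v^\circ$ and $\bar\beta$ are entrywise images of $\beta^\circ$ under maps that are 1-Lipschitz on $\{0\}\cup\{|t|\ge1\}$. Hence $s(v^\circ)\le V$ and $s(\bar\beta)\le V$.

Let $\bar r=y-X\bar\beta=Xb+e$ and $\xi=X^\top\bar r-nb$. The entries of $\bar r$ are i.i.d. Gaussian with variance $\vartheta=\|b\|^2+\sigma^2\in[k/16,Bk]$. Conditioning each row of $X$ on the corresponding entry of $\bar r$ gives

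$$
\xi=\big(\|\bar r\|^2/\vartheta-n\big)\,b+\|\bar r\|\,g, \tag{10}
$$

where $g\sim\mathcal N(0,I-bb^\top/\vartheta)$ is independent of $\bar r$. By chi-square concentration, with probability at least $1-2/P$,

$$
\big|\|\bar r\|^2/\vartheta-n\big|\le C\sqrt{n\log P}\le n/2 . \tag{11}
$$

Combining (8), (10) and (11) gives

$$
|\langle\xi,u\rangle|\le G\,(\|u\|+s(u))\quad\text{for all }u,\qquad G=C_0\,\omega\sqrt{nk}. \tag{12}
$$

We choose $C_1=4dC_0$, so that $\gamma=4dG$. Note that $GV=C_0\eta nk$ and $G\le C_0\eta n\sqrt k$. In Appendices A, B and E we work on the event that (9), (11) and (12) hold.

**Lemma 2.** *If $f(\beta)\le\min f+\eta nk$ and $\Delta=\beta-\bar\beta$, then*
$$\|\Delta\|^2\le C\eta k,\qquad\|X\Delta\|^2\le C\eta nk,\qquad\|y-X\beta\|\ge c\sqrt{nk}.$$

*Proof.* Expand $f(\beta)-f(\bar\beta)\le\eta nk$, using $X^\top\bar r=\xi+\lambda\bar\beta+\kappa v^\circ$. We have
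$$\|\beta\|_1-\|\bar\beta\|_1\ge\langle v^\circ,\Delta\rangle,\qquad s(\beta)-s(\bar\beta)\ge s(\Delta)-2V.$$
Therefore
$$\tfrac12\|X\Delta\|^2+\gamma s(\Delta)\le\langle\xi,\Delta\rangle+2\gamma V+\eta nk .$$
By (12),

$$
\|X\Delta\|^2+G\,s(\Delta)\le C(\eta nk+G\|\Delta\|). \tag{13}
$$

In particular $s(\Delta)\le C(V+\|\Delta\|)$. Inserting this in (9) gives
$$\sqrt n\|\Delta\|\le\|X\Delta\|+C\eta\sqrt{nk}+C\eta\sqrt n\|\Delta\|.$$
For small $\eta$ the last term is absorbed on the left. Squaring and using (13) gives
$$\|\Delta\|^2\le C\eta k+C\eta\sqrt k\,\|\Delta\|.$$
This proves the first bound, and (13) then gives the second. The third follows from $y-X\beta=\bar r-X\Delta$ and $\|\bar r\|^2\ge nk/32$. ∎

### B. Proof of Theorem 1

Let $\Delta=\beta^*-\bar\beta$. By optimality there are $p\in\partial h(\beta^*)$ and $q\in\partial s(\beta^*)$ such that

$$
\lambda\Delta+\kappa(p-v^\circ)+\gamma q=\xi-X^\top X\Delta. \tag{14}
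$$

For small $\eta$, Lemma 2 gives $C\omega\|X\Delta\|\le G$, where $C$ is the constant in (9). Hence (9) and (12) imply

$$
\langle\xi-X^\top X\Delta,u\rangle\le2G\,s(u)+Cn\sqrt{\eta k}\,\|u\|\quad\text{for all }u. \tag{15}
$$

**Testing with the signs.** Let $v=\operatorname{sgn}\beta^*$ and $u=v-v^\circ$, so that $k\operatorname{err}(\beta^*)\le\|u\|^2$. The sign function is non-decreasing, so $\langle\Delta,u\rangle\ge0$.

Where $\beta^*_j\ne0$, we have $(p_j-v^\circ_j)u_j=u_j^2$. Where $\beta^*_j=0$, this product is non-negative, and $u_j\neq0$ only if $j\in S$. At most $16\|\Delta\|^2\le C\eta k$ voxels of $S$ have $\beta^*_j=0$. Also $\langle q,v^\circ\rangle\le s(v^\circ)\le V$. The inner product of (14) with $u$ therefore gives

$$
\tfrac n2\|u\|^2+\gamma\langle q,v\rangle\le C\eta nk+\langle\xi-X^\top X\Delta,u\rangle. \tag{16}
$$

Write $q=A^\top\alpha$ with $\alpha\in\mathcal K$ and $\alpha^\top A\beta^*=s(\beta^*)$. If an entry of $Av$ is non-zero, the corresponding entries of $A\beta^*$ and of $\alpha$ have the same sign as it. Thus every term of $\langle q,v\rangle=\alpha^\top Av$ is non-negative.

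**Claim 1.** We first show that

$$
\langle q,v\rangle\ge s(v)/(2d). \tag{17}
$$

For anisotropic TV, the entries of $\alpha$ just considered are $\pm1$, so $\langle q,v\rangle=s(v)$.

For isotropic TV and $\beta^*\ge0$, let $N_0$ be the number of voxels $\phi$ with $\beta^*_\phi=0$ and $A_\phi\beta^*\ne0$. Each of them contributes $\|A_\phi\beta^*\|_1/\|A_\phi\beta^*\|\ge1$ to $\langle q,v\rangle$. There are at most $dN_0$ forward edges along which $v$ goes from $0$ to $1$. On each periodic grid line, equally many edges go from $1$ to $0$. Hence $s(v)\le\|Av\|_1\le2dN_0$, which proves (17).

Since $\gamma=4dG$, (17) gives $\gamma\langle q,v\rangle\ge2G\,s(u)-2GV$. Insert this and (15) in (16). The terms in $s(u)$ cancel, leaving
$$\|u\|^2\le C\eta k+C\sqrt{\eta k}\,\|u\|.$$
Hence $\|u\|^2\le C\eta k$.

**Claim 2.** Call two voxels *linked* if they belong to a common stencil $\{\phi,\phi+e_1,\dots,\phi+e_d\}$. Each voxel is linked to at most $D=d^2+d$ others. An *island* is a linked component of $\operatorname{supp}\beta^*$ that does not meet $S$.

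We first bound the number of islands. Let $w$ equal $\beta^*/\max_{j\in I}|\beta^*_j|$ on each island $I$, and zero elsewhere. On every stencil, $w$ is a non-negative multiple of $\beta^*$, so $\langle q,w\rangle=s(w)$. Moreover,
$$\langle\Delta,w\rangle\ge0,\qquad\langle p-v^\circ,w\rangle=\|w\|_1\ge\|w\|^2 .$$
Testing (14) with $w$ and using (15) gives
$$\tfrac n2\|w\|^2+(\gamma-2G)s(w)\le Cn\sqrt{\eta k}\,\|w\|.$$
Thus $G\,s(w)\le C\eta nk$, that is, $s(w)\le CV$.

The part of $w$ carried by one island takes both a value $\pm1$ and the value $0$, so its TV is at least $d^{-1/2}$. Different islands meet different stencils. There are therefore at most $CV$ islands.

Next we count the sign vectors that have at most $CV$ islands and exactly $F$ non-zero background entries. Such a vector is determined by three choices:

- One root in each island. There are at most $(P+1)^{CV}$ choices.
- The union of $S$ and the support. Explore it from $S$ and the roots, recording which voxels linked to each of its $k+F$ voxels belong to it. There are at most $2^{D(k+F)}$ records.
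- The signs on this union. There are at most $3^{k+F}$ choices.

The total is at most $e^{CH_F}$, where $H_F=k+F+V\log P$. Take a union bound over these vectors $v'$ and over $F$. With probability at least $1-C/P$, every $u'=v'-v^\circ$ satisfies
$$|\langle g,u'\rangle|\le C\sqrt{H_F}\,\|u'\|,\qquad\|Xu'\|\le(\sqrt n+C\sqrt{H_F})\|u'\|,$$
with $g$ as in (10).

Apply this to $u$. By (10), (11) and Lemma 2,
$$\langle\xi-X^\top X\Delta,u\rangle\le C\big(\sqrt{nkH_F}+n\sqrt{\eta k}\big)\|u\|.$$
Since $\langle q,v\rangle\ge0$ and $F\le\|u\|^2$, (16) yields
$$\|u\|^2\le C\eta k+C\frac kn\big(k+\|u\|^2+V\log P\big).$$
When $n/k$ exceeds a large constant, the term in $\|u\|^2$ is absorbed on the left. Finally, $(k/n)V\log P=\eta k\sqrt{k/n}\le\eta k$. Hence $\|u\|^2\le Ck(\eta+k/n)$. ∎

### C. Proof of Proposition 1

Tile the grid with squares of side $\ell$, and split the tiles into $m$ classes of $R=P/k$ tiles each. Choosing one tile in each class gives a region of $k$ voxels with TV at most $V$.

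Any given choice differs in fewer than $m/2$ classes from at most $2^mR^{m/2}$ choices. A greedy selection therefore gives at least $(R/4)^{m/2}$ regions whose pairwise symmetric differences have at least $k$ voxels. An estimate with error below $1/2$ identifies the region within this family.

Draw the region uniformly from the family. Each $y_i$ has variance $2k$ and the noise has variance $k$. So the data carry at most $n/2$ bits about the region. Fano's inequality gives
$$\frac n2+1\ge\frac m4\log_2\frac R4 .$$
The result follows from $m=V^2/(16k)$. ∎

### D. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* We adapt the conditioning in Wainwright's converse for the Lasso [7], leaving out an arbitrary set of background columns.

Let $\beta^J$ be the minimum-norm minimizer of (2) subject to $\beta_J=0$, and let $r^J=y-X\beta^J$. These depend only on $y$ and on the columns outside $J$. Since $J\cap S=\emptyset$, they are independent of $(x_j)_{j\in J}$.

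If $\hat\beta_J=0$, the constrained and unconstrained minima are equal, so $\beta^J$ also minimizes (2). The loss is strictly convex in $X\beta$, so $r^J=r$. In the signed model, optimality of $\beta^J$ requires
$$|x_j^\top r^J-\partial_j\psi(\beta^J)|\le\kappa\quad\text{for all }j\in J.$$

Condition on $y$ and on the columns outside $J$, with $\kappa\le\tau\|r^J\|$. The variables $x_j^\top r^J/\|r^J\|$, $j\in J$, are independent standard Gaussians. Each must lie in a prescribed interval of length at most $2\tau$. This has probability at most $Q(\tau)^{|J|}$.

In the non-negative model, optimality requires $x_j^\top r^J\le\kappa+\partial_j\psi(\beta^J)\le\kappa$, and the same bound follows.

To obtain (6) we argue as in [19]. Let $Z=P_0-F$ be the number of zero weights in the background. For $t\ge0$,
$$\mathbb E[e^{tZ}\mathbf 1_E]=\sum_{J\subseteq S^c}(e^t-1)^{|J|}\Pr(\hat\beta_J=0,\ E)\le\big(1+(e^t-1)Q(\tau)\big)^{P_0}.$$
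The right side is the moment generating function of a binomial variable with parameters $P_0$ and $Q(\tau)$. The Chernoff and Hoeffding bounds, which use only this function, give (6). ∎

*Proof of Theorem 2.* Put $\tau^2=2L-2\sqrt L$. For $\tau\ge1$ we have $\pi_\tau\ge e^{-\tau^2/2}/(6\tau)$. Hence, for $L\ge L_0$,
$$P_0\pi_\tau\ge\frac{k\,e^{\sqrt L}}{12\sqrt{2L}}\ge16k .$$
Apply the first bound in (6) to each pair in the list. With probability at least $1-e^{-k}$, every pair satisfies

$$
F\le k\ \Longrightarrow\ \kappa>\tau\|r\|. \tag{18}
$$

For $F\le k$, the number of vectors $v\in\{-1,0,1\}^P$ with $F$ non-zero background entries is at most
$$3^k2^F\binom PF\le e^{FL+3k}.$$
For fixed $v\ne0$, $\Pr(\|Xv\|>(\sqrt n+t)\|v\|)\le e^{-t^2/2}$. Take $t=\sqrt{2FL}+\sqrt{10k}$ and sum over $v$ and $F$. The failure probability is at most $(k+1)e^{-2k}\le e^{-k}$. Outside this event, all these vectors satisfy

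$$
\|Xv\|\le\big(\sqrt n+\sqrt{2FL}+\sqrt{10k}\big)\|v\|. \tag{19}
$$

Now consider any pair in the list. If $F>k$, the error exceeds $1$ and both claims hold. Otherwise, let $T$ be the number of true positives and $v=\operatorname{sgn}\hat\beta$. On the support, $x_j^\top r-\partial_j\psi(\hat\beta)=\kappa v_j$. By (3),
$$\kappa(T+F)=\langle X^\top r-\nabla\psi(\hat\beta),v\rangle\le\|r\|\,\|Xv\|.$$
With (18) and (19), this gives
$$\tau\sqrt{T+F}\le\sqrt n+\sqrt{2FL}+\sqrt{10k}.$$

Divide by $\sqrt{2kL}$, and use $\tau/\sqrt{2L}\ge1-L^{-1/2}$ and $T+F\le2k$. We obtain

$$
\sqrt{(T+F)/k}\le\theta+\sqrt{F/k}. \tag{20}
$$

Squaring gives $T/k\le\theta^2+2\theta\sqrt{F/k}\le2\theta^2+F/k$. Since $\operatorname{err}(\hat\beta)=1-T/k+F/k$, Claim 1 follows. If the error is $\delta\le1$, then $T/k\ge1-\delta$ and $F/k\le\delta$, so (20) gives Claim 2. ∎

### E. Proof of Theorem 3

Every vector $\beta$ in the three claims satisfies $f(\beta)\le\min f+\varepsilon_0$, so Lemma 2 applies to it. In particular, its residual $r$ satisfies

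$$
2\kappa\le\tau\|r\|,\qquad\tau=C\sqrt{n/k}. \tag{21}
$$

**Claim 1.** By (21), the event $E$ of Lemma 1 holds. In the signed model, $Q(\tau)\le\tau$. Apply the second bound in (6) with $\delta=\sqrt{n/k}$. Its failure probability is at most $e^{-2n}\le1/P$. Outside that event, at most $P_0(\tau+\delta)$ background weights vanish.

**Claim 2.** Let $I$ be the set of voxels at which $\beta$ vanishes together with all $2d$ neighbours. For $j\in I$, the entries of $\alpha_\mu(\beta)$ on the edges at $j$ are zero, so $z_j=x_j^\top r$. Keeping only these terms in (7) gives
$$\sum_{j\in I}\big[|x_j^\top r|-\kappa\big]_+^2\le2\lambda\varepsilon_0\le2\eta n^2k .$$
Since $\kappa=n/2$, at most $8\eta k$ voxels of $I$ have $|x_j^\top r|>2\kappa$. By (21), all the others satisfy $|x_j^\top r|\le\tau\|r\|$.

Half-spaces of $\mathbb R^n$ have VC dimension $n+1$. The uniform law of large numbers for VC classes [20, Section 8.3], together with the bounded differences inequality, gives the following. With probability at least $1-1/P$, the proportion of columns $x_j$ in every half-space differs from its Gaussian measure by at most $C\sqrt{(n+\log P)/P}$.

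A slab is the difference of two nested half-spaces. Hence, for all $r\ne0$ simultaneously,
$$\#\{j:|x_j^\top r|\le\tau\|r\|\}\le P\tau+C\sqrt{nP}\le CP\sqrt{n/k}.$$
This bounds $|I|$ as claimed.

**Claim 3.** The map $\bar\beta$ vanishes outside $S$ and has magnitude at least $1/4$ on $S$. Each misclassified voxel therefore has $|\Delta_j|\ge1/8$. By Lemma 2, there are at most $64\|\Delta\|^2\le C\eta k$ such voxels. ∎

## References

[1] F. Hadj-Selem, T. Löfstedt, E. Dohmatob, V. Frouin, M. Dubois, V. Guillemot, and E. Duchesnay. Continuation of Nesterov's smoothing for regression with structured sparsity in high-dimensional neuroimaging. *IEEE Trans. Med. Imaging*, 2018. arXiv:1605.09658.

[2] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[3] X. Chen, Q. Lin, S. Kim, J. G. Carbonell, and E. P. Xing. Smoothing proximal gradient method for general structured sparse regression. *Ann. Appl. Stat.*, 2012.

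[4] R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, and K. Knight. Sparsity and smoothness via the fused lasso. *J. R. Stat. Soc. B*, 2005.

[5] A. Gramfort, B. Thirion, and G. Varoquaux. Identifying predictive regions from fMRI with TV-L1 prior. *PRNI*, 2013.

[6] L. Grosenick, B. Klingenberg, K. Katovich, B. Knutson, and J. E. Taylor. Interpretable whole-brain prediction analysis with GraphNet. *NeuroImage*, 2013.

[7] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

[8] J. Jia and B. Yu. On model selection consistency of the elastic net when $p\gg n$. *Statist. Sinica*, 2010.

[9] M. Hebiri and S. van de Geer. The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electron. J. Stat.*, 2011.

[10] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.

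[11] J. Huang, T. Zhang, and D. Metaxas. Learning with structured sparsity. *J. Mach. Learn. Res.*, 2011.

[12] D. Needell and R. Ward. Stable image reconstruction using total variation minimization. *SIAM J. Imaging Sci.*, 2013.

[13] J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

[14] M. Nikolova. Local strong homogeneity of a regularized estimator. *SIAM J. Appl. Math.*, 2000.

[15] S. Vaiter, G. Peyré, C. Dossal, and J. Fadili. Robust sparse analysis regularization. *IEEE Trans. Inf. Theory*, 2013.

[16] Y. De Castro, V. Duval, and R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. *Inverse Problems*, 2024.

[17] A. Chambolle, V. Duval, G. Peyré, and C. Poon. Geometric properties of solutions to the total variation denoising problem. *Inverse Problems*, 2017.

[18] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer, 2017.

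[19] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.*, 1997.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
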